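# Stacking and instability: the exact worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

Stacking fits a combiner to the predictions of $T$ base models. Arsov, Pavlovski and Kocarev asserted that its hypothesis stability is bounded by the product of the stabilities of these components. We show that this bound is false. For the convex least-squares combiner, we determine the correct worst-case bound up to absolute constants. It depends on the base stabilities only through their sum $\Gamma$. Apart from a term due to the combiner alone, it equals $T^{1/4}\Gamma^{1/2}$ until $T$ reaches $\Gamma^{-2/3}$, and $(\Gamma\log(e+T\Gamma^{2/3}))^{1/3}$ afterwards. With $L$ layers of combiners, a further term $\Gamma^{1/2^L}$ appears, so doubly logarithmic depth can destroy stability. Finally, no accurate combiner avoids the square root. If its regret against the better of two models is $\varepsilon$, it can turn uniform stability $\gamma$ into hypothesis stability of order at least $\min\{\sqrt\gamma,\gamma/\sqrt\varepsilon\}$.

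## 1 Introduction

Stacked generalization [2] trains several models and then learns, from the same data, how to combine them. A standard combiner chooses convex weights by least squares, following Breiman's stacked regressions [3] and the super learner [4]. Automated machine learning systems often stack in several layers [5].

Hypothesis stability measures how far a prediction moves when one of the $m$ training examples is removed. Arsov, Pavlovski and Kocarev [1] asked how the stability of a stack is determined by the stabilities $\gamma_1,\dots,\gamma_T$ of its base models. Their answer was a product formula, under which every additional stable model makes the stack more stable. We find that the worst case behaves in the opposite way. Our contributions are the following:

- We determine the worst-case hypothesis stability of convex least-squares stacking for all $m,T\ge3$ and all positive $\gamma_1,\dots,\gamma_T$. The upper and lower bounds match, logarithms included (Theorem 5.1).
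- We determine the worst case for stacks of depth $L$, with constants independent of $L$. Each layer halves the exponent (Theorem 5.6).
- We prove a lower bound for every combiner, whether linear, regularized or nonlinear, in terms of its regret (Theorem 5.7).

For instance, with $T\le m^{2/5}$ base models of stability $1/m$, the product formula gives $O(m^{-T})$. The true worst case has order $T^{3/4}/\sqrt m$.

Section 2 fixes notation and Section 3 describes the stacks. Section 4 defines stability and reviews earlier work. Section 5 states and proves the results, and Section 6 concludes.

## 2 Notation and Prerequisites

The training set $\mathcal D=((x_1,y_1),\dots,(x_m,y_m))$, with $m\ge3$, and the test example $(x,y)$ are drawn i.i.d. from a distribution $P$ on $\mathcal X\times[-1,1]$. Removing the $i$-th example gives $\mathcal D^{\setminus i}$.

The base algorithms are deterministic, ignore the order of the examples, and predict in $[-1,1]$. We collect their predictions in the vector
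$$\varphi_{\mathcal D}(x)=\big(f^{(1)}_{\mathcal D}(x),\dots,f^{(T)}_{\mathcal D}(x)\big).$$
All maps are assumed measurable.

We write $|\cdot|_p$ for the $\ell_p$ norm. On $\mathbb R^m$ we also use $\langle a,b\rangle_m=\frac1m\sum_ja_jb_j$ and its norm $\|\cdot\|_m$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $C$ involve absolute constants only. The function
$$\rho(n,T)=\min\left\{1,\ \frac{\sqrt T}{n},\ \sqrt{\frac{\log(e+T/n)}{n}}\right\}$$
is nonincreasing in $n$ and satisfies $\rho(n,T)\ge\sqrt{\min\{n,T\}}/n\ge1/n$.

Besides Hoeffding's inequality, symmetrization and the contraction principle, we use one classical fact [6]. If $\xi$ has a log-concave density on a finite-dimensional space, then every linear functional $\ell$ satisfies
$$\mathbf E\,\ell(\xi)^2\lesssim(\mathbf E|\ell(\xi)|)^2.\tag{1}$$

## 3 Combining Predictors: Stacking in One or More Layers

The combiner is trained on the *level-one sample* $(u_j(\mathcal D),y_j)_{j\le m}$. There are two usual choices for its inputs:
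$$u_j(\mathcal D)=\varphi_{\mathcal D}(x_j)\quad\text{(resubstitution [1])},\qquad u_j(\mathcal D)=\varphi_{\mathcal D^{\setminus j}}(x_j)\quad\text{(leave-one-out [2, 3])}.$$
All our results hold for both.

The *flat stack* predicts $F_{\mathcal D}(x)=\langle w(\mathcal D),\varphi_{\mathcal D}(x)\rangle$, where $w(\mathcal D)$ minimizes
$$\sum_j\big(y_j-\langle w,u_j(\mathcal D)\rangle\big)^2\tag{2}$$
over the probability simplex in $\mathbb R^T$.

A general *stack* is a finite directed acyclic graph whose sources are the base models, represented by the coordinate vectors of $\mathbb R^T$. Every other node minimizes (2) over the convex hull of its parents' weight vectors. One node is the output and supplies $w(\mathcal D)$. The *depth* is the length of the longest path, so the flat stack has depth one. Ties are broken by an arbitrary fixed rule. Both the upper and the lower bounds hold for every such rule.

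**Example 3.1 (A square root).** Suppose all labels are zero and the sample is split equally between two cells. For small $\delta$, let one model predict $(\frac12\pm2\delta^2,\,0)$ on the two cells, and let another predict $(\frac12,\,\delta)$. With the minus sign, least squares puts all weight on the first model. With the plus sign, it puts all weight on the second. A change of $4\delta^2$ in one model has moved the prediction on the second cell by $\delta$.

This is an instance of the classical Hölder-$\frac12$ dependence of a Hilbert space projection on the convex set [7, 8].

## 4 Related work: stability of learning algorithms

### 4.1 Hypothesis stability and the product formula

We use the notions of Bousquet and Elisseeff [9], stated for predictions.

**Definition 4.1 (Hypothesis stability).** The hypothesis stability of $F$ under $P$ is
$$\beta(F)=\max_i\ \mathbf E\,|F_{\mathcal D}(x)-F_{\mathcal D^{\setminus i}}(x)|.$$

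An upper bound on $\beta$ bounds the hypothesis stability for every $1$-Lipschitz loss. All our lower bounds also hold for the change in the absolute loss $|F(x)-y|$.

**Definition 4.2 (Stable base algorithm).** A base algorithm $f$ is *$\gamma$-stable* under $P$ if, for training sets of sizes $m-1$ and $m$,
$$\mathbf E|f_{\mathcal D}(x)-f_{\mathcal D^{\setminus i}}(x)|\le\gamma\qquad\text{and}\qquad\mathbf E|f_{\mathcal D}(x_i)-f_{\mathcal D^{\setminus i}}(x_i)|\le\gamma .$$

The second condition is pointwise hypothesis stability. We use it only for resubstitution, where the first condition alone need not constrain the level-one sample.

It is asserted in [1, Section 5.1], for the classification and $\ell_1$ losses, that the stability of a stack is at most $\beta(g)\prod_t\gamma_t$, where $\beta(g)$ is the stability of the combiner. The argument multiplies the stability inequalities of the components. However, the product of their left-hand sides does not bound the change in the stack's loss. Theorems 5.1 and 5.7 each refute the assertion for the $\ell_1$ loss.

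### 4.2 Stability of ensembles

Averaging with fixed weights is well understood. Soloff, Barber and Willett [10] showed that bagging stabilizes any bounded algorithm, and Barber and Samworth [11] treat general ensembling schemes.

For learned weights, the closest results are the following.

- Foster et al. [12] prove generalization bounds for uniformly stable families of hypothesis sets, including weighted bagging. These bounds do not determine how far the selected predictor moves.
- Zhu and Zou [13] bound changes in expected loss for averages of linear regressions, under eigenvalue conditions on the level-one Gram matrix.
- Eaton et al. [14] bound the disagreement between two independent runs of stacking over i.i.d. base models.

Kur, Putterman and Rakhlin [15] study the stability of least squares over a fixed convex class. Chakraborty, Luo and Barber [16] study trade-offs between stability and accuracy in estimation. To our knowledge, no matching bounds for a stack in terms of its base stabilities were known.

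## 5 Stability analysis of stacking: how much is lost, and why?

### 5.1 Stability of stacking

Put $\Gamma=\gamma_1+\dots+\gamma_T$ and
$$\Psi=\min\Big\{1,\ \min_{1\le n\le m}\big[n\Gamma+\rho(n,T)\big]\Big\}.$$
More explicitly,
$$\Psi\asymp\rho(m,T)+\min\Big\{1,\ T^{1/4}\Gamma^{1/2},\ \big(\Gamma\log(e+T\Gamma^{2/3})\big)^{1/3}\Big\}.\tag{3}$$

To check (3), assume $\Gamma<1$, since otherwise both sides have order one. Drop the caps at $1$, and let $H$ be the smaller of the last two expressions. Substitution, separately for $T\Gamma^{2/3}\le1$ and $T\Gamma^{2/3}\ge1$, gives $\rho(n,T)\asymp n\Gamma=H$ at $n=H/\Gamma\ge1$. Since $n\Gamma$ increases and $\rho$ decreases, the minimum over $n\le m$ has order $H+\rho(m,T)$.

**Theorem 5.1 (Worst-case hypothesis stability of stacking).** *Let $m,T\ge3$ and $\gamma_1,\dots,\gamma_T>0$. The flat stack satisfies*
$$\sup\beta(F)\asymp\Psi,$$
*where the supremum is over all distributions and all base algorithms such that the $t$-th is $\gamma_t$-stable.*

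The upper bound also holds for $\Gamma=0$. Thus the combiner by itself has stability $O(\rho(m,T))$, and the second term of (3) is the price of composition.

For example, let every $\gamma_t$ equal $1/m$. The worst case is then $T^{3/4}/\sqrt m$ for $T\le m^{2/5}$. Beyond that point it is $(T/m)^{1/3}$ times a logarithmic factor, and it reaches a constant at $T\asymp m/\log m$.

### 5.2 Why is stacking no worse than this?

We first control the movement of a stack on the training sample, and then transfer the bound to a test point. Under either protocol, for training sets of sizes $m-1$ and $m$,
$$\mathbf E|\varphi_{\mathcal D}(x)-\varphi_{\mathcal D^{\setminus i}}(x)|_\infty\le\Gamma,\qquad\mathbf E|u_j(\mathcal D)-\varphi_{\mathcal D^{\setminus j}}(x_j)|_\infty\le\Gamma.\tag{4}$$
Let $U$ be the $m\times T$ matrix with rows $u_j(\mathcal D)$.

**Lemma 5.2 (Movement on the sample).** *Every stack of depth at most $L$ satisfies*
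$$\mathbf E\,\big\|U\big(w(\mathcal D)-w(\mathcal D^{\setminus i})\big)\big\|_m\le9\left(36\Gamma+\frac{4\min\{m,T\}}{m^2}\right)^{2^{-L}}.$$

*Proof.* Set $e=\frac1m\sum_{j\ne i}|u_j(\mathcal D)-u_j(\mathcal D^{\setminus i})|_\infty$. Passing through $\varphi_{\mathcal D^{\setminus j}}(x_j)$ and $\varphi_{\mathcal D^{\setminus\{i,j\}}}(x_j)$, we get $\mathbf Ee\le3\Gamma$ from (4). Let $h$ be the $i$-th diagonal entry of the orthogonal projector onto the column space of $U$. The rows of $U$ are exchangeable, so $\mathbf Eh\le\min\{m,T\}/m$.

For a node with weight vectors $w$ on $\mathcal D$ and $w'$ on $\mathcal D^{\setminus i}$, write $a=Uw$, $a'=Uw'$ and $\Delta=a-a'$. Let $\eta_l$ be the largest value of $\|\Delta\|_m$ among nodes of depth at most $l$. Then $\eta_0=0$.

Consider a combiner of depth at most $l$. The convex hulls of its parents' unprimed and primed vectors are within Hausdorff distance $\eta_{l-1}$ of each other. Let $\mathbf y$ be the label vector. Residuals are bounded by $2$, so first-order optimality on $\mathcal D$ gives
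$$\langle\mathbf y-a,\,a'-a\rangle_m\le2\eta_{l-1}.$$

Next choose $b'$ in the primed hull with $\|b'-a\|_m\le\eta_{l-1}$. In the optimality condition on $\mathcal D^{\setminus i}$, replace each row $u_j(\mathcal D^{\setminus i})$ by $u_j(\mathcal D)$. Each summand changes by at most six times the $\ell_\infty$ distance between the two rows. Hence $\frac1m\sum_{j\ne i}(y_j-a'_j)(b'_j-a'_j)\le6e$. Replacing $b'$ by $a$ and restoring the $i$-th term gives
$$\langle\mathbf y-a',\,a-a'\rangle_m\le6e+2\eta_{l-1}+2|\Delta_i|/m.$$

The left-hand sides of the last two displays add up to $\|\Delta\|_m^2$. Since $\Delta$ lies in the column space of $U$, we have $|\Delta_i|\le\sqrt{mh}\,\|\Delta\|_m$, and so $2|\Delta_i|/m\le\frac12\|\Delta\|_m^2+2h/m$. Therefore
$$\eta_l^2\le\zeta+8\eta_{l-1},\qquad\text{where }\zeta=12e+4h/m.$$
If $\zeta\le1$, induction gives $\eta_l\le9\zeta^{2^{-l}}$. If $\zeta>1$, the same bound holds because $\eta_l\le2$. Jensen's inequality completes the proof. ∎

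The transfer to a test point rests on the next lemma. The usual Rademacher bound would give the remainder $\sqrt{\log T/n}$, which is too large for our purpose. Allowing a constant factor in front of the empirical norm reduces it to $\rho(n,T)$.

For independent random signs and $T\ge n$, estimates of this kind go back to Kashin [17] and Garnaev and Gluskin [18]. Here the distribution is arbitrary, and there is no small-ball condition such as that of [19]. The proof combines three known devices: Maurey's sampling argument as used in [20], PAC-Bayesian perturbation [21], and noise with density exponential in a norm [22].

**Lemma 5.3 (One-sided comparison of $L_1$ norms).** *For any fixed $\varphi:\mathcal X\to[-1,1]^T$ and i.i.d. points $x,x_1,\dots,x_n$,*
$$\mathbf E\sup_{|v|_1\le1}\Big[\mathbf E_x|\langle v,\varphi(x)\rangle|-\frac{19}{n}\sum_{j=1}^n|\langle v,\varphi(x_j)\rangle|\Big]\lesssim\rho(n,T).$$

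*Proof.* Put $d=\min\{n,T\}$, $\Lambda=\log(eT/d)$ and $s_0=\sqrt{\Lambda/d}$. The left-hand side is at most $1$, and $\min\{1,ds_0/n\}\lesssim\rho(n,T)$. So it suffices to prove the bound $Cds_0/n$.

*Step 1: symmetrization.* Pair each $x_j$ with an independent copy, and fix all $2n$ points. Let $K\subset[-1,1]^{2n}$ be the set of value vectors of the functions $\langle v,\varphi\rangle$ with $|v|_1\le1$. Let $I$ contain one index from each pair, chosen by independent fair coins. By Jensen's inequality and exchangeability, it is enough to show that
$$\mathbf E_I\sup_{g\in K}\big[\,|g_{I^c}|_1-19|g_I|_1\big]\lesssim ds_0.\tag{5}$$

For an index set $A$, let $Z(A)=|A\setminus I|-3|A\cap I|$. Then
$$\mathbf E_I\,e^{Z(A)/2}\le1,\tag{6}$$
because each pair contributes a factor $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2<1$.

*Step 2: level sets.* For $s\in(0,1]$ and an index set $V$, define
$$W_s^V(g)=\#\{j\in V\setminus I:|g_j|>3s\}-3\,\#\{j\in V\cap I:|g_j|>s\}.$$
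This quantity is additive over disjoint sets $V$. We omit $V$ when it contains all indices. For any vector $\hat g$, put $A_V(\hat g)=\{j\in V:|\hat g_j|>2s\}$. Comparing coordinates gives
$$W_s^V(g)\le Z(A_V(\hat g))+3\,\#\{j\in V:|\hat g_j-g_j|>s\}.\tag{7}$$

Write $r=s/s_0$, and let
$$b(s)=\frac{\min\{r^{1/2},r^{-1/2}\}}{48s},\qquad R_s=\sup_{g\in K}\big[W_s(g)-2b(s)|g|_1\big].$$
We have $\int_0^1W_s(g)\,ds=\frac13|g_{I^c}|_1-3|g_I|_1$ and $\int_0^\infty2b(s)\,ds=\frac16$. Thus the supremum in (5) is at most $6\int_0^1R_s\,ds$. It remains to prove
$$\mathbf E_IR_s\lesssim\begin{cases}d\,r^{-1/2},&r\le1,\\ d\,r^{-2}\log^2(er),&r>1,\end{cases}\tag{8}$$
since integrating (8) over $s$ gives (5).

*Step 3: perturbation.* We may assume $K\ne\{0\}$. Let $\xi$ have density proportional to $e^{-|\xi|_1}$ on the linear span of $K$, and put $\omega_j=\mathbf E|\xi_j|$. Integration in polar coordinates gives
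$$\sum_j\omega_j=\dim\operatorname{span}K\le2d.$$

Write $b=b(s)$. For $g\in K$, the density of $g+\xi/b$ is at most $e^{b|g|_1}$ times that of $\xi/b$. By Jensen's inequality,
$$\mathbf E_\xi Z(A_V(g+\xi/b))\le2b|g|_1+2\log\mathbf E_\xi\,e^{Z(A_V(\xi/b))/2}.$$
The last term does not depend on $g$, and by (6) its mean over $I$ is nonpositive. Apply (7) with $\hat g=g+\xi/b$ and average over $\xi$. For every $V$ not depending on $I$, we obtain
$$\mathbf E_I\sup_{g\in K}\big[W_s^V(g)-2b|g|_1\big]\le3\sum_{j\in V}\mathbb P(|\xi_j|>bs).\tag{9}$$
If $r\le1$, let $V$ contain all indices. Markov's inequality bounds the sum by $96\,d\,r^{-1/2}$, which proves the first case of (8).

*Step 4: large thresholds.* If $r>1$, take $V=\{j:\omega_j\le r^{-3}\}$. By (1) and Chebyshev's inequality, the sum in (9) is at most $Cr\sum_{j\in V}\omega_j^2\lesssim dr^{-2}$.

The complement $V^c$ has at most $2dr^3$ elements. Every $g\in K$ is a convex combination of $2T+1$ vectors in $[-1,1]^{2n}$, namely zero and the signed value vectors of the coordinates of $\varphi$. Average $k=\lceil10s^{-2}\log(er)\rceil$ independent draws from this combination. By Hoeffding's inequality, each coordinate is off by more than $s$ with probability at most $2r^{-5}$. Some such average $\hat g$ therefore has at most $4dr^{-2}$ such errors in $V^c$.

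There are at most $\binom{2T+k}{k}$ possible averages. Since $k\le11d\log(er)/(\Lambda r^2)$ and $T/k\le(T/d)\Lambda r^2$,
$$\log\binom{2T+k}{k}\le k\log\big(e(1+2T/k)\big)\lesssim dr^{-2}\log^2(er).$$
By (6), the expected maximum of $Z$ over $N$ fixed sets is at most $2\log N$. So (7) gives $\mathbf E_I\sup_gW_s^{V^c}(g)\lesssim dr^{-2}\log^2(er)$. Adding the bounds for $V$ and $V^c$ proves the second case of (8). ∎

The base models depend on the sample, so Lemma 5.3 does not apply to them directly. We resample a block of examples, a device familiar from proofs of stability-based generalization bounds [23].

**Proposition 5.4 (Upper bound at any depth).** *Every stack of depth at most $L$ over $\gamma_t$-stable base algorithms satisfies*
$$\beta(F)\lesssim\left(\Gamma+\frac{\min\{m,T\}}{m^2}\right)^{2^{-L}}+\Psi.$$

*Proof.* Let $v=w(\mathcal D)-w(\mathcal D^{\setminus i})$, so that $|v|_1\le2$. By (4),
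$$\mathbf E|F_{\mathcal D}(x)-F_{\mathcal D^{\setminus i}}(x)|\le\mathbf E|\langle v,\varphi_{\mathcal D}(x)\rangle|+\Gamma.$$
Fix a set $B$ of $n\le m$ indices. Let $\mathcal D^B$ be $\mathcal D$ with the examples in $B$ replaced by independent copies. A replacement is a deletion followed by an insertion, so (4) gives
$$\mathbf E|\varphi_{\mathcal D}(x)-\varphi_{\mathcal D^B}(x)|_\infty\le2n\Gamma,\qquad\mathbf E|u_j(\mathcal D)-\varphi_{\mathcal D^B}(x_j)|_\infty\le2n\Gamma\quad(j\in B).$$
For the second bound, first pass to $\varphi_{\mathcal D^{\setminus j}}(x_j)$, then replace the other $n-1$ examples, and finally insert the copy of example $j$. After the first step, $x_j$ is independent of every training set involved.

Given $\mathcal D^B$, the points $(x_j)_{j\in B}$ are i.i.d. Lemma 5.3 is uniform in $v$, so applying it to $\varphi_{\mathcal D^B}$ yields
$$\mathbf E|\langle v,\varphi_{\mathcal D}(x)\rangle|\le\frac{19}{n}\sum_{j\in B}\mathbf E|\langle v,u_j(\mathcal D)\rangle|+C\big(n\Gamma+\rho(n,T)\big).$$
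After averaging over all $B$ of size $n$, the first term is at most $19\,\mathbf E\|Uv\|_m$. Now apply Lemma 5.2, minimize over $n$, and use $\beta(F)\le2$. ∎

For $L=1$, the first term of Proposition 5.4 is at most $\sqrt\Gamma+\rho(m,T)$. For every $n\le m$ we have $\sqrt\Gamma\le n\Gamma+1/n$ and $\rho(m,T)\le\rho(n,T)$. This proves the upper bound in Theorem 5.1.

### 5.3 Why is stacking no better than this?

We need a few bounded vectors whose convex hull contains a large cube. The following is a standard construction in the style of Kashin [17], which we prove for completeness.

**Lemma 5.5 (A cube inside a convex hull).** *For $T\ge3$ and $n\ge1$, there are $k\le n$, $a\in(0,1]$ and $\lceil T/2\rceil$ vectors in $[-1,1]^k$ whose convex hull contains $[-a,a]^k$, with $ak/n\gtrsim\rho(n,T)$.*

*Proof.* Let $h_1,\dots,h_{48q}$ be independent uniform vectors in $\{\pm1\}^q$. Every unit vector $u$ satisfies $\mathbf E|\langle h_1,u\rangle|\ge1/\sqrt3$, because the fourth moment is at most $3$. By symmetrization and contraction, the largest shortfall over $u$ of the empirical average has mean at most $2\sqrt{q/(48q)}=1/(2\sqrt3)$. So we can fix the $h_j$ such that the average of $|\langle h_j,u\rangle|$ is at least $|u|_2/4$ for all $u$.

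Consider the $48q2^s$ matrices $h_jv^\top$ with $v\in\{\pm1\}^s$. Their support function at a matrix $M$ with columns $M_1,\dots,M_s$ is
$$\max_j\sum_c|\langle h_j,M_c\rangle|\ge\frac14\sum_c|M_c|_2\ge\frac1{4\sqrt q}\sum_c|M_c|_1.$$
Their convex hull therefore contains $[-a,a]^{qs}$ with $a=1/(4\sqrt q)$.

Write $T'=\lceil T/2\rceil$, and repeat vectors when necessary.

- If $T'<96$, use $k=a=1$ and the vectors $\pm1$.
- If $96\le T'\le96n$, use $s=1$ and $k=q=\lfloor T'/96\rfloor$.
- If $T'>96n$, use $s=\min\{n,\lfloor\log_2(T'/(48n))\rfloor\}$, $q=\lfloor n/s\rfloor$ and $k=qs\ge n/2$.

The first two cases give $ak/n\gtrsim\sqrt T/n$. The third gives $ak/n\gtrsim\sqrt{s/n}\gtrsim\rho(n,T)$. ∎

**A common setup.** All labels are zero. An input has four independent coordinates: a *cell*, a fair *bit*, a *priority* uniform on $[0,1]$, and a *tag*. The tag lies in a set $\mathcal M$ of base model indices and equals $t$ with probability $\kappa_t=\gamma_t/\sum_{t'\in\mathcal M}\gamma_{t'}$. For a set $S$ of inputs, let $\sigma(S)\in\{0,1\}$ be the parity of its bits. Let $J(S)$ be the tag of its element of least priority. (Parity rules are a classical source of counterexamples for leave-one-out estimates [24].)

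Each base prediction $f^{(t)}_{\mathcal D}(x)$ will be a function of $x$ and of the *set* $S$ consisting of $x$ and the training inputs. Inputs are almost surely distinct, so $\varphi_{\mathcal D}(x_j)=\varphi_{\mathcal D^{\setminus j}}(x_j)$. Hence the two protocols coincide, and the pointwise condition of Definition 4.2 holds automatically.

All rows of a level-one sample use the same $S$. Its parity flips on deleting example $i$ exactly when the bit of $x_i$ is $1$.

*Proof of the lower bound in Theorem 5.1.* Let $\mathcal M$ index the $\lfloor T/2\rfloor$ largest $\gamma_t$, so that $\kappa_t\le3\gamma_t/\Gamma$. Put $\eta=\frac14\min\{1,\gamma_1,\dots,\gamma_T\}$.

*First construction: $\beta\gtrsim\rho(m,T)$.* Apply Lemma 5.5 with $n=m$, and repeat its vectors to obtain $v_1,\dots,v_T$. Take $k$ ordinary cells and $k$ control cells, each of mass $1/(2m)$. All models predict zero on the remaining mass. Model $t$ predicts
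$$v_t(c)\ \text{ on ordinary cell }c,\qquad\eta\big(v_t(c)-a\,\sigma(S)\,\mathbf 1\{S\text{ misses ordinary cell }c\}\big)\ \text{ on control cell }c.$$
Its predictions vary by at most $\eta$ as the training set varies, so it is $\gamma_t$-stable.

By the cube property, some convex weights give $\sum_tw_tv_t(c)=0$ on the observed ordinary cells and $\sum_tw_tv_t(c)=a\sigma$ on the others. These weights have zero training loss, so every minimizer does too. In particular, the stack predicts $a\sigma$ on every unobserved ordinary cell whose control cell is observed.

Consider the event that $x$ lies in an ordinary cell missed by $\mathcal D$, that $\mathcal D^{\setminus i}$ hits the matching control cell, and that $x_i$ has bit $1$. Its probability is at least $\frac k{2m}\cdot\frac12(1-e^{-1/3})\cdot\frac12$. On this event, one of the two predictions is $0$ and the other is $a$. Thus $\beta\gtrsim ak/m\gtrsim\rho(m,T)$.

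*Second construction: $\beta\gtrsim\min\{\rho(n,T),n\Gamma\}$ for each $n\le m$.* Assign the vectors $v_t$ of Lemma 5.5 to the models outside $\mathcal M$. Decrease $a$ if necessary, so that
$$\min\{\rho(n,T),n\Gamma\}\lesssim ak/n\le n\Gamma/9.$$
Take $k$ ordinary cells of mass $1/(2n)$ each, and one control cell with the remaining mass. Let $N_c(S)$ count the elements of $S$ in cell $c$. On ordinary cell $c$, define
$$f^{(t)}=v_t(c)\quad(t\notin\mathcal M),\qquad f^{(t)}=a(-1)^{N_c(S)}\,\mathbf 1\{J(S)=t\}\quad(t\in\mathcal M).$$
On the control cell, every model $t$ predicts $\eta\big(\mathbf 1\{J(S)=t\}-\sigma(S)/2\big)$.

We check stability. The control cell contributes at most $2\eta\le\gamma_t/2$. If $x$ lies in an ordinary cell, a deletion changes the count of that cell with probability $1/(2n)$. It removes the element of least priority with probability at most $1/m$. For $t\in\mathcal M$, the ordinary cells therefore contribute at most
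$$\frac k{2n}\left(\frac{2a\kappa_t}{2n}+\frac{2a\kappa_t}{m}\right)\le\frac{3ak\kappa_t}{2n^2}\le\frac{\gamma_t}2.$$

Zero training loss is again attainable. Give weight $\sigma/2$ to model $J$. The remaining weight is at least $\frac12$, so by the cube property it can cancel model $J$ on all ordinary cells. Hence every minimizer fits the observed cells exactly, and it has $w_J=\sigma/2$ whenever the control cell is observed.

Now let $x$ lie in an observed ordinary cell, and suppose it does not have least priority. Adding $x$ to $S$ reverses the sign of model $J$ on that cell and leaves the other models unchanged there. The stack's prediction at $x$ thus has absolute value $2aw_J=a\sigma$.

Consider the event that:

- $x$ lies in an ordinary cell;
- $\mathcal D^{\setminus i}$ hits both this cell and the control cell;
- neither $x$ nor $x_i$ has least priority among all $m+1$ inputs;
- $x_i$ has bit $1$.

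Its probability is at least $\frac k{2n}\cdot\frac12(1-e^{-1/6})\cdot\frac12\cdot\frac12$. On it, the two predictions have absolute values $0$ and $a$. Therefore $\beta\gtrsim ak/n$, as claimed.

*Choice of $n$.* If $\Gamma>1$, take $n=1$. Otherwise let $n\le m$ be the largest integer with $n\Gamma\le\rho(n,T)$, which exists because $\rho(1,T)=1$. If $n=m$, then $\Psi\le2\rho(m,T)$, and the first construction suffices. If $n<m$, then $\Psi\le2(n+1)\Gamma\le4n\Gamma$, and the second suffices. ∎

### 5.4 Why does depth destroy stability?

The bound of Lemma 5.2 loses a square root at every layer. We now show that a single stack can realize all these losses at once.

**Theorem 5.6 (Worst-case hypothesis stability of deep stacking).** *Let $L\ge1$, $T\ge4L$, $\gamma_1,\dots,\gamma_T>0$ and $\Gamma\ge1/m$. Over all stacks of depth at most $L$, all distributions and all $\gamma_t$-stable base algorithms,*
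$$\sup\beta(F)\asymp\min\{1,\Gamma^{2^{-L}}\}+\Psi.$$

*Proof.* Proposition 5.4 gives the upper bound, and Theorem 5.1 gives the lower bound $\Psi$. Since $\Psi\ge\min\{1,\sqrt\Gamma\}$, it remains to obtain $\Gamma^{2^{-L}}$ when $\Gamma$ is below a small absolute constant. We may also assume $L\le\lceil\log_2\log(1/\Gamma)\rceil$, because at that depth $\Gamma^{2^{-L}}\ge1/e$ already.

*The construction.* Use the common setup. Let $\mathcal M$ index the $T-2L$ largest $\gamma_t$, so that $\kappa_t\le2\gamma_t/\Gamma$. For $l=0,\dots,L$, *block* $l$ consists of two cells $(A_l,B_l)$, each of mass $\pi_l=2^{l-L-2}$. All models vanish on the remaining mass. Put
$$\delta_0=10^6\,\Gamma/\pi_0,\qquad\delta_l=\sqrt{\delta_{l-1}}/10.$$
For small $\Gamma$ we have $\delta_0\le8\cdot10^6\,\Gamma\log(1/\Gamma)\le1/100$. Hence $\delta_0\le\dots\le\delta_L\le1/100$, and $\delta_L\ge\Gamma^{2^{-L}}/100$.

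Let $p_l$ be the function equal to $(\frac12,\frac12)$ on the blocks before $l$ and to $(1,0)$ on the other blocks. The $2L$ models outside $\mathcal M$ ignore the data. They are
$$b_l=2p_l-p_{l-1},\qquad c_l=p_l+\frac{\delta_{l-1}}{100}\mathbf 1_{A_{l-1}\cup B_{l-1}}+\delta_l\mathbf 1_{B_l}\qquad(1\le l\le L).$$
Model $t\in\mathcal M$ equals $p_0$ if $\sigma(S)=0$ and $J(S)=t$. Otherwise it equals $p_0+\delta_0\mathbf 1_{B_0}$. Its stability is at most $2\kappa_t\pi_0\delta_0\le4\cdot10^6\gamma_t$. At the end we divide all models by $4\cdot10^6$. The labels are zero, so this changes no set of minimizers.

Node $g_1$ combines $b_1$, $c_1$ and the models in $\mathcal M$. For $l\ge2$, node $g_l$ combines $g_{l-1}$, $b_l$ and $c_l$. The output is $g_L$.

All predictions are nonnegative. So if $B_0$ is observed, the first node gives no weight to $p_0+\delta_0\mathbf 1_{B_0}$ when $p_0$ is available. We may therefore treat the models in $\mathcal M$ as a single parent $g_0=p_0+\sigma\delta_0\mathbf 1_{B_0}$.

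*Regular samples.* Call a sample *regular* if the empirical frequencies $\alpha_l,\alpha'_l$ of $A_l,B_l$ lie within $\nu\pi_l$ of $\pi_l$ for every $l$, where $\nu=\sqrt{\delta_0}/100$. By Chebyshev's inequality, a sample of size at least $m/2$ is irregular with probability at most $8/(m\pi_0\nu^2)\le0.08$.

Fix a regular sample, and use its empirical inner product and norm. Fix $l\ge1$, and abbreviate $\pi=\pi_{l-1}$ and $\delta=\delta_{l-1}$. Values $(u,v)$ on block $j$ contribute
$$\alpha_ju^2+\alpha'_jv^2\ge\mu_j(u+v)^2,\qquad\text{where }\mu_j=\frac{\alpha_j\alpha_j'}{\alpha_j+\alpha_j'}\in[0.495\pi_j,\ 0.505\pi_j],$$
to the squared norm.

Let $\mathcal H_l$ be the affine space of functions that have $u+v=1$ on the blocks before $l$ and equal $(1,0)$ on the other blocks. Let $h^*$ be its element of least norm. Then $\|h^*\|^2=\sum_{j<l}\mu_j+\sum_{j\ge l}\alpha_j$, and
$$\chi:=\|p_l-h^*\|^2=\|p_l\|^2-\|h^*\|^2=\sum_{j<l}\frac{(\alpha_j-\alpha_j')^2}{4(\alpha_j+\alpha_j')}\le2\cdot10^{-4}\pi\delta.\tag{10}$$

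*The case $\sigma=0$.* We claim that $g_l\in\mathcal H_l$ and $\|g_l\|\le\|p_l\|$. This holds for $l=0$. Assume it for $l-1$, and let $q\in\mathcal H_l$ be the point of least norm on the segment $[g_{l-1},b_l]$.

The midpoint of this segment agrees with $p_l$ from block $l-1$ onwards. On the earlier blocks it is the average of $g_{l-1}$ and $p_l$, and there the norm of $g_{l-1}$ is at most that of $p_l$ by the induction hypothesis. So $\|q\|\le\|p_l\|$, and hence $\|q-h^*\|^2\le\chi$. It follows that
$$\langle q,p_l-q\rangle=\langle q-h^*,p_l-q\rangle\ge-2\chi.$$
The values of $q$ on block $l-1$ are nonnegative and sum to one, and $q$ vanishes on $B_l$. Thus $\langle q,c_l-p_l\rangle\ge0.0099\,\pi\delta$. By (10), $\langle q,c_l-q\rangle>0$. So $q$ minimizes the norm over the whole triangle with vertices $g_{l-1},b_l,c_l$, and $g_l=q$.

*The case $\sigma=1$.* We claim that $g_l$ has $u+v\ge1$ on the blocks before $l$, equals $(1,\delta')$ on block $l$ for some $\delta'\ge\delta_l/2$, and equals $(1,0)$ on the later blocks. This holds for $l=0$. Write $g_l=\lambda_gg_{l-1}+\lambda_bb_l+\lambda_cc_l$. The induction step follows once we show that $\lambda_c\ge\frac12$.

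Direct expansion and (10) give
$$\|c_l\|^2-\|h^*\|^2\le\chi+2.02\pi\Big(\frac\delta{100}+\frac{\delta^2}{10^4}\Big)+2.02\pi\frac\delta{100}<\frac{\pi\delta}{20}.$$
Suppose $\lambda_c<\frac12$. Every block contributes at least as much to $\|g_l\|^2$ as to $\|h^*\|^2$. Let $(u,v)$ be the values of $g_l$ on block $l-1$.

- If $\lambda_g\ge\frac18$, then $u+v\ge1+\delta/16$. The excess on this block is at least $0.495\pi\delta/8>\pi\delta/20$.
- If $\lambda_g<\frac18$, then $u\le0.38$ and $v\ge1-u$. The excess is at least $0.99(0.38^2+0.62^2)\pi-0.505\pi>0.018\pi>\pi\delta/20$.

In both cases $\|g_l\|>\|c_l\|$, which contradicts optimality.

*Conclusion.* On $B_L$ the base predictions do not depend on the data. After training on a regular sample, the stack therefore predicts $0$ there if $\sigma=0$, and at least $\delta_L/2$ if $\sigma=1$. With probability at least $\frac34\cdot\frac12\cdot\frac14$, both $\mathcal D$ and $\mathcal D^{\setminus i}$ are regular, their parities differ, and $x\in B_L$. After rescaling, $\beta(F)\gtrsim\delta_L\gtrsim\Gamma^{2^{-L}}$. ∎

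For example, take $L=\lceil\log_2\log m\rceil$ and $4L$ base models of stability $1/m$. Their flat stack always has stability $O((\log\log m)^{3/4}/\sqrt m)$. A stack of depth $L$ over such models can have stability bounded below by an absolute constant.

### 5.5 Can another combiner do better?

Now allow any combiner $G$ that maps a level-one sample from two base models to a function $\hat g:[-1,1]^2\to[-1,1]$. The stack predicts $\hat g(\varphi_{\mathcal D}(x))$. We say that $G$ has *regret* $\varepsilon$ if, when trained on $m$ i.i.d. examples from any distribution of $(u,y)$,
$$\mathbf E(\hat g(u)-y)^2\le\min_{t=1,2}\mathbf E(u_t-y)^2+\varepsilon.$$

The next proof uses the fact that moving a forecast by $\delta^2$ can move the conditional mean of the label by order $\delta$. A related quadratic gap appears in the theory of calibration [25].

**Theorem 5.7 (Lower bound for every combiner).** *Let $G$ have regret $\varepsilon\in(0,2^{-8}]$, and let $\gamma\in(0,1]$. There are a distribution and two base algorithms for which*
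$$\beta(F)\ge\frac1{1280}\min\Big\{\sqrt\gamma,\ \frac\gamma{\sqrt\varepsilon}\Big\}.$$
*One base algorithm is identically zero. The other changes by at most $\gamma$ at every input under any change of the training set.*

*Proof.* Put $\delta=\max\{8\sqrt\varepsilon,\sqrt\gamma/2\}\le\frac12$ and $N=\lceil\delta^2/\gamma\rceil\le5\delta^2/\gamma$. The label $y$ is a fair sign. The input consists of $y$, an independent variable $V$ uniform on $[0,1]$, and an independent fair bit.

For $\theta\in[0,\delta]$, define $Q_\theta\in[-1,1]$ by
$$\frac{Q_\theta+1}2+\frac{\theta y\,(Q_\theta^2-1)}4=V.$$
Given $y$, the variable $Q_\theta$ has density $(1+\theta yq)/2$ at $q$. It is therefore marginally uniform, and $\mathbf E[y\mid Q_\theta]=\theta Q_\theta$. Implicit differentiation gives $|\partial Q_\theta/\partial\theta|\le1$.

For $r=0,\dots,N$, let $F^r$ be the stack over the two fixed models $\delta Q_{r\delta/N}$ and $0$. Given the level-one input, the conditional mean of $y$ is the second model when $r=0$ and the first model when $r=N$. The regret bound thus gives
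$$\mathbf E|F^0_{\mathcal D}(x)|\le\sqrt\varepsilon,\qquad\mathbf E|F^N_{\mathcal D}(x)-\delta Q_\delta|\le\sqrt\varepsilon.$$
Hence $\mathbf E|F^N_{\mathcal D}(x)-F^0_{\mathcal D}(x)|\ge\delta/2-2\sqrt\varepsilon\ge\delta/4$. By the triangle inequality, some $r<N$ satisfies
$$\mathbf E|F^{r+1}_{\mathcal D}(x)-F^r_{\mathcal D}(x)|\ge\frac\delta{4N}.$$

Let the first base algorithm predict $\delta Q_{(r+\sigma(S))\delta/N}$, with $S$ and $\sigma$ as in Section 5.3. Its two possible values differ by at most $\delta^2/N\le\gamma$.

With probability $\frac18$, the test bit is $0$ and the parities of $\mathcal D$ and $\mathcal D^{\setminus i}$ are $(0,0)$. The same holds with $(1,0)$ in place of $(0,0)$. The bits are independent of everything on which the $F^r$ depend. Therefore
$$\beta(F)\ge\tfrac18\,\mathbf E|F^r_{\mathcal D}(x)-F^r_{\mathcal D^{\setminus i}}(x)|+\tfrac18\,\mathbf E|F^{r+1}_{\mathcal D}(x)-F^r_{\mathcal D^{\setminus i}}(x)|\ge\frac\delta{32N}\ge\frac\gamma{160\,\delta}.$$
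This implies the stated bound. Since $y=\pm1$ and predictions lie in $[-1,1]$, the change in absolute loss equals the change in prediction. ∎

For example, convex least squares over two models has regret $O(1/m)$ [26]. Every combiner with this guarantee can turn base stability $1/m$ into $\Omega(1/\sqrt m)$. Conversely, to keep $\beta(F)=O(\gamma)$ as $\gamma\to0$, a combiner must have regret bounded away from zero.

## 6 Conclusion

The worst-case stability of convex least-squares stacking is governed by the sum of the base stabilities. One layer takes a square root of this sum, many base models degrade the square root to a cube root, and $L$ layers take a $2^L$-th root. The first square root is unavoidable for every combiner whose regret is at most of the order of the base stability.

These are worst-case statements, attained by base algorithms built for the purpose, and particular algorithms may behave much better. We have not determined the corresponding rates for the classification loss, for bag-stacking and dag-stacking, or for deep stacks with $\Gamma<1/m$.
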